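\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\osc}{osc}

\title{\bf Genealogically Weighted Generative Filtering for High-Accuracy Inference with Streaming Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative Filtering carries $S$ posterior samples through a data stream by alternating a filtering step with a few steps of a Markov kernel. Its convergence theorem assumes that the filtering step is already accurate. For the usual filters applied to a finite ensemble, the total variation error of a draw is in general of order $1/S$. We propose to weight the reported samples according to the sizes of their families in the recent genealogy. For uniformly ergodic kernels and bounded importance weights, we prove that a draw then has error at most $Ce^{-c\sqrt S}$, uniformly in time. No accuracy of the filter is assumed, and the number of kernel steps depends neither on $S$ nor on time. The weights are positive, need no further simulation, and leave the Monte Carlo error unchanged to leading order. We also prove that no weighting based on ancestral lines can improve the exponent by more than a factor of order $\log S$.
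\end{abstract}

\section{Introduction}

When data arrive in an open-ended sequence of batches, a Bayesian analysis must be revised after each one. Recursive samplers do so by transforming the previous posterior sample. Sequential MCMC \citep[SMCMC,][]{yang2013} moves each sample with a Markov kernel. Prior-Proposal-Recursive Bayes \citep[PPRB,][]{hooten2021} uses the stored samples as Metropolis-Hastings proposals. Generative Filtering \citep{taylor2023} follows a filtering step, such as PPRB or importance resampling, with parallel Markov moves. With importance resampling it is the resample-move algorithm of \citet{gilks2001}.

The main theorem of \citet{taylor2023} bounds the distance between the law of a draw and the posterior in terms of an assumed filtering error. The size of that error for $S$ stored samples is a question about sequential Monte Carlo (SMC). There, the bias is known to be of order $1/S$, uniformly in time under mixing conditions \citep{delmoral2004,delmoral2007}. \citet{giraud2017} prove time-uniform concentration in terms of contraction coefficients of the moves, and \citet{finke2020} prove time-uniform $S^{-1/2}$ bounds when the filter is itself a Markov chain. \citet{marion2023} and \citet{lefay2026} use weaker mixing assumptions, with a number of moves that grows with the time horizon and the accuracy.

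The bias can be made exponentially small, or removed, by running SMC repeatedly over a fixed data set. Examples are particle MCMC \citep{andrieu2010,cardoso2022}, its coupled version \citep{middleton2019}, and an outer rejection loop \citep{golowich2026}. These methods return to the first batch on each run, which a streaming analysis seeks to avoid. We know of no earlier time-uniform bound that is superpolynomially small in $S$ for a single run with a fixed number of moves.

In this paper we prove such a bound. Section \ref{sec:finite} shows that equal weights cannot provide it. Section \ref{sec:method} defines the new weights, states the convergence results and a nearly matching lower bound, and describes the computing and storage costs. Proofs are in Appendix \ref{sec:proofs}. We first review the two lines of work on which we build.

\subsection{Generative Filtering and its convergence theorem}\label{sec:background}

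Let $\pi_t=p(\bm\theta_{1:t}\mid\bm y_{1:t})$ be the posterior on a standard Borel space $\mathcal X_t$, and let $\pi_0$ be the initial target. The data are fixed throughout. A jumping kernel $J_t$ from $\mathcal X_{t-1}$ to $\mathcal X_t$ appends any new parameters, and
\[
g_t=\frac{d\pi_t}{d(\pi_{t-1}J_t)}
\]
is the importance weight, needed only up to a constant. If $J_t$ draws from the conditional prior, then $g_t$ is proportional to the likelihood of $\bm y_t$. The transition kernel $T_t$ leaves $\pi_t$ invariant, and $K_t=T_t^{m_t}$.

For measures, $\|\mu-\nu\|_1=\sup_{|f|\le1}|\mu f-\nu f|$. For random variables and $p\ge2$, $\|Y\|_p=(\E|Y|^p)^{1/p}$. The Dobrushin coefficient is $\beta(K)=\frac12\sup_{x,x'}\|K(x,\cdot)-K(x',\cdot)\|_1$. A kernel $K$ contracts both $\|\mu-\nu\|_1$ and $\osc f=\sup f-\inf f$ by the factor $\beta(K)$.

Theorem 3.1 of \citet{taylor2023} has two hypotheses. \emph{Universal ergodicity} requires $\sup_x\|T_t(x,\cdot)-\pi_t\|_1\le2\rho_t$. \emph{Filtering consistency} requires that a bounded number $S_t$ of filter iterations, from any starting value, give a law within $2\lambda_t$ of $\pi_t$, where $\lambda_t\to0$. With $\epsilon_t=\rho_t^{m_t}$, the stated bound on the error at time $t$ is
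\begin{equation}\label{eq:source}
\sum_{v=1}^t\Big\{\prod_{u=v+1}^t\epsilon_u(1-\lambda_u)\Big\}\epsilon_v\lambda_v .
\end{equation}

The first hypothesis is used there in the form $\beta(K_t)\le\epsilon_t$, and we assume this contraction directly. It holds with $\epsilon_t=\rho_t^{m_t}$ if $T_t(x,\cdot)\ge(1-\rho_t)\pi_t$. The hypothesis as printed gives only $(2\rho_t)^{m_t}$: the identity kernel on two equally likely points satisfies it with $\rho_t=1/2$.

Given the contraction, filtering consistency bounds the error by $2\epsilon_t\lambda_t$ at once, because it holds for every starting value. Further progress therefore depends on removing that hypothesis and determining the filtering error of a finite ensemble.

\subsection{Genealogies in sequential Monte Carlo}

Resampling assigns a parent to each sample. \citet{chan2013} and \citet{lee2018} estimate Monte Carlo variances by grouping samples with a common initial ancestor. \citet{olsson2019} stabilize these estimators by looking back only a fixed number of steps. The underlying fact is that pairs of samples with different ancestors estimate products of unnormalized integrals without bias, up to a known factor \citep{cerou2011,lee2018}. \citet{delmoral2009} give related expansions for longer products. We borrow both the product identity and the fixed lag, and use them to cancel bias.

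\section{Finite Ensemble Error}\label{sec:finite}

Write $X_t^1,\dots,X_t^S$ for the ensemble after update $t$, and $\bar\pi_t=S^{-1}\sum_s\delta_{X_t^s}$. A draw from the ensemble has law $\E\bar\pi_t$. With fresh proposals from $\pi_{t-1}$ and bounded $g_t$, PPRB converges geometrically. With stored proposals it reaches an error floor, however long it is run.

\begin{theorem}\label{thm:equal}
On $\{0,1\}$, let $\pi_0(1)=1/2$, $\pi_1(1)=3/4$ and $K_1=\epsilon\,\Id+(1-\epsilon)\pi_1$. Start from $S$ independent draws from $\pi_0$. Let the filter be either importance resampling, or PPRB started at a uniformly chosen stored sample with any fixed burn-in and thinning. Then
\[
\|\E\bar\pi_1-\pi_1\|_1\ge\frac{\epsilon}{9S}.
\]
\end{theorem}
\begin{proof}
Appendix \ref{sec:lowerproofs}.
\end{proof}

With a fixed number of moves, error $\delta$ thus requires an equally weighted ensemble of size at least of order $1/\delta$.

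\section{Genealogically Weighted Generative Filtering}\label{sec:method}

We run Generative Filtering with importance resampling and change only the way its output is reported.

\begin{definition}\label{def:method}
\textbf{Genealogically weighted Generative Filtering.} Fix positive integers $n$ and $L$ with $nL\le S$. At each time $0,L,2L,\dots$, after the update, give sample $s$ the new label $s\bmod n$. The update at time $t\ge1$ has three steps.
\begin{enumerate}
\item (Filter) Draw $\xi_t^s\sim J_t(X_{t-1}^s,\cdot)$ independently. Draw parents $A_t^1,\dots,A_t^S$ independently, with $\Pr(A_t^s=i)\propto g_t(\xi_t^i)$, or uniformly if all these values vanish. Each child inherits the labels of its parent.
\item (Move) Draw $X_t^s\sim K_t(\xi_t^{A_t^s},\cdot)$ independently.
\item (Weight) Let $a(s)$ be the label of sample $s$ that was issued at time $t_0=L\max\{\lfloor t/L\rfloor-1,0\}$. Let $w_a$ be the fraction of samples with $a(s)=a$. Define $U$ and $I_a$ by
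\begin{equation}\label{eq:weights}
\sum_a\Big(w_a-\frac1U\Big)_+=\frac18,\qquad I_a=\int_0^U\prod_{b\ne a}(1-uw_b)\,du .
\end{equation}
Set $\omega_s=I_{a(s)}/\sum_{i=1}^S I_{a(i)}$ if $U\ge8$, and $\omega_s=1/S$ otherwise. Report $\hat\pi_t=\sum_s\omega_s\delta_{X_t^s}$.
\end{enumerate}
The weights $\omega_s$ are not used in later updates.
\end{definition}

The sum in Eq.~(\ref{eq:weights}) is continuous in $U$, increases strictly once it is positive, and ranges from $0$ to $1$. Hence $U$ is unique. Lemma \ref{lem:weights} shows that $\omega_s\ge1/(4S)$. An unweighted sample can be obtained by drawing from $\hat\pi_t$, and each such draw has law $\E\hat\pi_t$.

We call the samples that share a label a family. Each family enters the product in Eq.~(\ref{eq:weights}) at most once, which allows the product identity to be applied term by term. If the integral stopped at $1/\max_b w_b$, then $w_aI_a$ would be the probability that family $a$ ranks first in priority sampling \citep{duffield2007}. We integrate further so that a single large family does not limit the accuracy.

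\subsection{Convergence Results}

\begin{theorem}\label{thm:main}
Assume the following conditions:
\begin{enumerate}
\item (Universal ergodicity) $\beta(K_t)\le\epsilon$ for all $t\ge1$.
\item (Bounded weights) $0\le g_t\le W$ for all $t\ge1$, and $\kappa:=\epsilon W\le\kappa_0<1$.
\end{enumerate}
There are $c,C>0$, depending only on $W$ and $\kappa_0$, such that for all $nL\le S$, every initial ensemble and every $t\ge2L$,
\begin{equation}\label{eq:main}
\|\E\hat\pi_t-\pi_t\|_1\le C\epsilon\,\big(\kappa^L+e^{-cn}\big).
\end{equation}
Moreover, for every measurable $f$ with $|f|\le1$,
\begin{align}
\|\hat\pi_tf-\pi_tf\|_2&\le C\big(S^{-1/2}+\kappa^L+e^{-cn}\big),\label{eq:mse}\\
\|\hat\pi_tf-\bar\pi_tf\|_2&\le C\big((nS)^{-1/2}+e^{-cn}\big).\label{eq:diff}
\end{align}
If the initial samples are independent draws from $\pi_0$, the bounds hold for all $t\ge1$.
\end{theorem}

\begin{remark}
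With $n=L=\lfloor\sqrt S\rfloor$, the algorithm needs no knowledge of $W$ or $\epsilon$. After adjusting the constants, Eq.~(\ref{eq:main}) becomes
\[
\sup_{t\ge2L}\|\E\hat\pi_t-\pi_t\|_1\le C\epsilon\,e^{-c\sqrt S}.
\]
Error $\delta$ now requires $O(\log^2(1/\delta))$ samples. The root mean squared error is $O(S^{-1/2})$, and the weights change each estimate by only $O(S^{-3/4})$. No lower bound on $g_t$ is assumed.
\end{remark}

\begin{proof}
Appendices \ref{sec:window} and \ref{sec:mainproof}.
\end{proof}

\subsubsection{Comparison with filtering consistency}

Eq.~(\ref{eq:source}) is used to conclude that the error vanishes as $t\to\infty$ with bounded effort per update. This conclusion also holds for a fixed finite ensemble, under a condition on the posteriors alone.

\begin{theorem}\label{thm:fixed}
Assume the conditions of Theorem \ref{thm:main}, and let $\alpha_t=\frac12\|\pi_t-\pi_{t-1}J_t\|_1$. For every initial ensemble and $t\ge2L$,
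\[
\|\E\hat\pi_t-\pi_t\|_1\le14\,WSL\,\Delta_t,\qquad \Delta_t=\kappa^{t_0}+\sum_{v=1}^t\kappa^{(t_0-v)_+}\alpha_v .
\]
In particular, if $\alpha_t\to0$, the error tends to zero for any fixed $S$, $n$ and $L$.
\end{theorem}
\begin{proof}
Appendix \ref{sec:mainproof}.
\end{proof}

To compare the hypotheses, consider a static parameter with atomless posteriors, and PPRB with fresh proposals from $\pi_{t-1}$. A proposal from $x$ is accepted with probability at most $1/g_t(x)$, so $\lambda_t\ge(1-1/\sup g_t)^{S_t}$. Filtering consistency then forces $\sup g_t\to1$, and hence $\alpha_t\to0$. For any $\epsilon<1$, it therefore implies our second condition from some time on. Theorem \ref{thm:main} also covers streams whose consecutive posteriors never become close.

\subsection{Transition kernel iterations and a lower bound}

If $\beta(T_t)\le\rho<1$ and $m_t=m$, the condition $\kappa<1$ holds once $m>\log W/\log(1/\rho)$. Further moves improve the exponent. Put $\Lambda=\log(1/\kappa)=m\log(1/\rho)-\log W$ and suppose $1\le\Lambda\le S$. The choices $n=\lfloor\sqrt{S\Lambda}\rfloor$ and $L=\lfloor\sqrt{S/\Lambda}\rfloor$ give
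\begin{equation}\label{eq:optimized}
\|\E\hat\pi_t-\pi_t\|_1\le C\exp\big(-c\sqrt{S\Lambda}\big),
\end{equation}
with constants depending only on $W$.

This rate is nearly optimal among rules of the same kind. Let $B_v^s$ be the index of the time-$v$ ancestor of $X_t^s$. Call a weighting \emph{genealogical} if $\omega$ is a probability vector determined by the ancestral lines $(B_v^s:0\le v\le t,\ 1\le s\le S)$. The rule may depend on $S$, $t$, $\epsilon$ and $W$, but not otherwise on the model. Equal weights and Definition \ref{def:method} are both examples.

\begin{theorem}\label{thm:lower}
Let $S\ge2$, $W=2$ and $1\le\Lambda=\log(1/(2\epsilon))\le S$. Apply any genealogical weighting to the output of steps 1 and 2 of Definition \ref{def:method}. There is a two-state model with $\beta(K_t)=\epsilon$ and $g_t\le2$ such that, starting from independent draws from $\pi_0$,
\[
\sup_{t\ge1}\|\E\hat\pi_t-\pi_t\|_1\ge\exp\big(-105\sqrt{S\Lambda}\,\log S\big).
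\]
\end{theorem}
\begin{proof}
Appendix \ref{sec:lowerproofs}.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} does not extend to $\kappa>1$ with arbitrary initial ensembles. On $\{0,1\}$ take $\pi_t=\delta_0$, $g_t(0)=1$, $g_t(1)=W$ and $K_t=\epsilon\,\Id+(1-\epsilon)\delta_0$, and start all samples at $1$. If a fraction $x$ is at $1$, the next count is binomial with success probability $\kappa x/(1-x+Wx)$. Fix $0<x_0<(\kappa-1)/(W-1)$. For $x\ge x_0$, this probability exceeds $x_0$ by at least some $\delta>0$. By Hoeffding's inequality, the fraction stays at least $x_0$ until time $2L$ with probability at least $1-2Se^{-2\delta^2S}$. Since $\omega_s\ge1/(4S)$, the error at time $2L$ does not vanish as $S\to\infty$.
\end{remark}

\subsection{Computing and Storage Considerations}

Each sample needs only its two most recent labels. The value $U$ is found by sorting the family sizes. All $I_a$ are found in $O(n^2)$ arithmetic operations, by expanding $\prod_b(1-uw_b)$ and dividing out one factor at a time. For $n=\lfloor\sqrt S\rfloor$, the extra work and memory are therefore $O(S)$ per update. Step 3 uses no data, no likelihood evaluations and no earlier ensembles.

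\section{Discussion}

We have removed filtering consistency from the convergence theory of Generative Filtering and reduced the finite ensemble error from order $1/S$ to $e^{-c\sqrt S}$, uniformly in time. If only one draw is wanted and sequential steps are cheap, one long Markov chain is more economical. The weights matter when few moves fit between batches, or when independent ensembles are pooled. The average of $R$ independent runs has mean squared error $O(1/(RS)+e^{-2c\sqrt S})$, so ensembles of size $O(\log^2R)$ attain the full Monte Carlo rate. With equal weights, Theorem \ref{thm:equal} forces $S$ to be at least of order $R$.

The central estimate, Proposition \ref{prop:window}, also applies to ordinary particle filters. Suppose their potentials and kernels satisfy $0<G_r(x)\le WG_r(x')$ and $M_r(x,\cdot)\le WM_r(x',\cdot)$ for all $x,x'$. After rescaling the potentials, its hypotheses hold with $H=W^2$. The exact filter forgets its initial law geometrically \citep{delmoral2001}, so the same weights give time-uniform bias $O(e^{-c\sqrt S})$ for the predictive distributions.

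The results have limits. The product identity relies on multinomial resampling, and we do not claim Theorem \ref{thm:main} for the PPRB filter. Like the original theorem, ours needs uniformly ergodic moves. The lower bound leaves a factor $\log S$ and does not cover weights that use parameter or likelihood values. Our constants are conservative, and we have not studied numerically how large $S$ must be for the gain to appear.

\appendix

\section{Theorems and Proofs}\label{sec:proofs}

\subsection{One window of updates}\label{sec:window}

Write $F(u)=\prod_b(1-uw_b)$. Let $F_a$ and $F_{ab}$ be the same product with the indicated factors omitted. For vectors, $|\cdot|$ is the Euclidean norm.

\begin{lemma}\label{lem:weights}
For $0\le u\le U$,
\[
|F(u)|\le e^{-3u/4},\qquad|F_a(u)|\le e^{1-3u/4},\qquad|F_{ab}(u)|\le e^{2-3u/4}.
\]
If $U\ge8$, then $S\omega_s=\Omega_{a(s)}$, where $\Omega_a=I_a/(1-F(U))$ satisfies
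\[
\Omega_a\ge\tfrac14,\qquad|\Omega_a-1|\le14\,(w_a+|w|^2).
\]
\end{lemma}

\begin{proof}
For $x\ge0$ let $\psi(x)=\exp\{-x+2(x-1)_+\}$. Treating $x\le1$ and $x>1$ separately gives $|1-x|\le\psi(x)$ and $1\le e\,\psi(x)$. For $u\le U$ we have $\sum_b(uw_b-1)_+\le u/8$, so $\prod_b\psi(uw_b)\le e^{-3u/4}$. The first three bounds follow.

Since $F'=-\sum_aw_aF_a$, we have $\sum_aw_aI_a=1-F(U)$, which gives the formula for $\omega_s$. If $U\ge8$, then every $w_b\le1/8+1/U\le1/4$, so $F_a\ge0$ on $[0,4]$. Also $F_a(u)\ge1-u$ on $[0,1]$. Hence
\[
I_a\ge\tfrac12-\int_4^\infty e^{1-3u/4}\,du=\tfrac12-\tfrac43e^{-2}>0.31 .
\]
As $|F(U)|\le e^{-6}$, we obtain $\Omega_a\ge1/4$.

Finally, $F_a-F_b=u(w_a-w_b)F_{ab}$ for $a\ne b$, so $|I_a-I_b|\le\frac{16}9e^2|w_a-w_b|$. Substituting this into $\Omega_a-1=\sum_bw_b(I_a-I_b)/(1-F(U))$ gives the last bound.
\end{proof}

We now consider a general particle system with generations $r=0,\dots,\ell$, whose state spaces may vary with $r$. Generation $0$ consists of independent draws $Y_0^1,\dots,Y_0^S$ from $\mu$, with labels $a_0^s=s\bmod n$, where $n\le S$. The initial fraction $b_a$ with label $a$ is at most $2/n$. Each member of generation $r\ge1$ independently chooses a parent with probability proportional to a potential $G_{r-1}\ge0$, or uniformly if all potentials vanish. It inherits the parent's label and moves by a Markov kernel $M_r$.

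Let $\bar\eta$ be the empirical measure of generation $\ell$, and let $\hat\eta$ be its version weighted as in step 3 of Definition \ref{def:method}. Define
\begin{gather*}
Q_rf=G_{r-1}M_rf,\qquad Q_{r,r'}=Q_{r+1}\cdots Q_{r'},\qquad Q_{r,r}=\Id,\\
Z=\mu Q_{0,\ell}1,\qquad\eta=\frac{\mu Q_{0,\ell}}{Z},\qquad\sigma(f)^2=\sum_{r=0}^\ell\|Q_{r,\ell}f\|_\infty^2 .
\end{gather*}
For the rest of this subsection we assume, for some $H\ge1$,
\begin{equation}\label{eq:H}
Q_{r,r'}1\le H\quad(0\le r\le r'\le\ell),\qquad Z\ge1/H,\qquad n(\ell+1)\le2S .
\end{equation}

\begin{proposition}\label{prop:window}
There are $c,C>0$, depending only on $H$, such that $\|\E\hat\eta-\eta\|_1\le Ce^{-cn}$. If $|f|\le1$ and $\eta f=0$, then also
\[
\|\bar\eta f\|_2\le\frac{C\sigma(f)}{\sqrt S}+Ce^{-cn},\qquad\|\hat\eta f-\bar\eta f\|_2\le\frac{C\sigma(f)}{\sqrt{nS}}+Ce^{-cn}.
\]
\end{proposition}

The proof uses two lemmas. For a bounded function $f(y,a)$ of position and label, set
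\[
\hat Z_r=\prod_{q<r}\frac1S\sum_sG_q(Y_q^s),\qquad\gamma_r(f)=\frac{\hat Z_r}S\sum_sf(Y_r^s,a_r^s),\qquad\hat Z=\hat Z_\ell .
\]
The operators $Q_r$ act on the position only. Let $\gamma_r^a(f)$ be the part of $\gamma_r(f)$ contributed by label $a$, and let $\mathcal F_r$ be the history through generation $r$. Given $\mathcal F_{r-1}$, the pairs $(Y_r^s,a_r^s)$ are independent and identically distributed, $\hat Z_r$ is known, and
\begin{equation}\label{eq:onestep}
\hat Z_r\,\E[f(Y_r^s,a_r^s)\mid\mathcal F_{r-1}]=\gamma_{r-1}(Q_rf).
\end{equation}
Both sides are zero if all the potentials vanish. The first lemma extends the two-factor identity in \citet{lee2018} to $j$ factors.

\begin{lemma}\label{lem:product}
Let $c_j=S(S-1)\cdots(S-j+1)/S^j$. For distinct labels $a_1,\dots,a_j$ and bounded functions $f_1,\dots,f_j$ of position,
\[
\E\prod_{i=1}^j\gamma_\ell^{a_i}(f_i)=c_j^{\,\ell}\prod_{i=1}^jb_{a_i}\,\mu Q_{0,\ell}f_i .
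\]
\end{lemma}

\begin{proof}
Expand $\prod_i\gamma_r^{a_i}(f_i)$ as a sum over $j$-tuples of particles. A particle has one label, so tuples with a repeated particle contribute zero. For the other $c_jS^j$ tuples, conditional independence and Eq.~(\ref{eq:onestep}) give
\[
\E\Big[\prod_i\gamma_r^{a_i}(f_i)\Bigm|\mathcal F_{r-1}\Big]=c_j\prod_i\gamma_{r-1}^{a_i}(Q_rf_i).
\]
Iterate down to generation $0$, where the factors are independent.
\end{proof}

The second lemma is a standard martingale estimate; see \citet{delmoral2004} and, for a similar argument with $p=2$, \citet{schweizer2012}. We need its dependence on $p$.

\begin{lemma}\label{lem:moments}
For $2\le p\le n/(32H^2)$ and bounded $f(y,a)$,
\[
\|\gamma_\ell(f)-\E\gamma_\ell(f)\|_p\le4H\sigma(f)\sqrt{p/S}.
\]
If $|f|\le1$, the right side is at most $6H^2\sqrt{p/n}$.
\end{lemma}

\begin{proof}
We use the inequality of \citet{rio2009}: martingale differences $D_i$ satisfy $\|\sum_iD_i\|_p^2\le(p-1)\sum_i\|D_i\|_p^2$ for $p\ge2$.

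By Eq.~(\ref{eq:onestep}), $\gamma_r(Q_{r,r'}f)$ is a martingale in $r\le r'$. Reveal the particles one at a time. Generation $r$ then contributes $S$ differences, each bounded by $2\hat Z_r\|Q_{r,r'}f\|_\infty/S$. Thus
\begin{equation}\label{eq:rio}
\|\gamma_{r'}(f)-\E\gamma_{r'}(f)\|_p^2\le\frac{4p}S\sum_{r=0}^{r'}\|\hat Z_r\|_p^2\,\|Q_{r,r'}f\|_\infty^2 .
\end{equation}
Let $N=\max_r\|\hat Z_r\|_p$, which is finite because $G_r\le H$. Taking $f=1$ and using Eq.~(\ref{eq:H}) gives
\[
N\le H+2HN\sqrt{2p/n}\le H+N/2.
\]
So $N\le2H$, and Eq.~(\ref{eq:rio}) gives the first claim. The second follows from $\sigma(f)^2\le H^2(\ell+1)\le2H^2S/n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:window}]
Let $\vartheta=(384eH^3)^{-2}$. Choose $0<\vartheta'\le\vartheta/8$ with $\vartheta'\log(e/\vartheta')\le\vartheta/2$. Put $p=\vartheta n$ and $k=\lfloor\vartheta'n\rfloor$. We may assume $k\ge8$, since otherwise $n$ is bounded in terms of $H$ and the claims hold by enlarging $C$.

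Fix $f$ with $|f|\le1$ and $\eta f=0$, and set
\[
\varphi_a=\frac1S\sum_{s:\,a_\ell^s=a}f(Y_\ell^s).
\]
Then $|\varphi_a|\le w_a$, $\hat Z\varphi_a=\gamma_\ell^a(f)$ and $\hat Zw_a=\gamma_\ell^a(1)$.

\emph{Step 1: a likely event.} For a set $\mathcal A$ of labels, write $w(\mathcal A)=\sum_{a\in\mathcal A}w_a$, and define $b(\mathcal A)$ likewise. Lemma \ref{lem:moments} gives
\begin{equation}\label{eq:setmoment}
\|\hat Zw(\mathcal A)-Zb(\mathcal A)\|_p\le6H^2\sqrt\vartheta\le\frac{Z}{64e}.
\end{equation}
Let $\mathcal E$ be the event that $|\hat Zw(\mathcal A)-Zb(\mathcal A)|\le Z/64$ for the set of all labels and for every set of at most $k$ labels. There are at most $(en/k)^k\le e^{p/2}$ sets of the second kind. By Markov's inequality and a union bound,
\[
\Pr(\mathcal E^c)\le2e^{-p/2}.
\]
On $\mathcal E$ we have $Z/2\le\hat Z\le2Z$. A set of at most $k$ labels has $b(\mathcal A)\le2k/n\le1/32$, so on $\mathcal E$ it has $w(\mathcal A)\le3/32$. Fewer than $k$ labels have $w_a>1/k$. Therefore $\sum_a(w_a-1/k)_+<1/8$, and $U\ge k$ on $\mathcal E$.

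\emph{Step 2: a variable with mean zero.} Define
\[
V=\frac{k\hat Z}{2Z},\qquad\Xi=\sum_a\varphi_a\int_0^VF_a(u)\,du .
\]
Let $e_j$ be the $j$th elementary symmetric polynomial, and let $w_{-a}$ be $w$ with coordinate $a$ removed. Expanding $F_a$ gives $\Xi=\sum_{j=1}^n\Xi_j$, where
\[
\Xi_j=\frac{(-1)^{j-1}V^j}{j}\sum_a\varphi_a\,e_{j-1}(w_{-a}).
\]
Each term of $\Xi_j$ is a constant multiple of $\gamma_\ell^{a_1}(f)\gamma_\ell^{a_2}(1)\cdots\gamma_\ell^{a_j}(1)$ with distinct labels. Since $\mu Q_{0,\ell}f=0$, Lemma \ref{lem:product} gives $\E\Xi=0$.

\emph{Step 3: $\Xi$ is small off $\mathcal E$.} The identity $\sum_aw_ae_{j-1}(w_{-a})=je_j(w)$ gives
\[
|\Xi_j|\le V^je_j(w)\le V^j/j!.
\]
Lemma \ref{lem:product} then gives $\E|\Xi_j|\le(k/2)^je_j(b)\le(k/2)^j/j!$, which we use for $j>p/2$. For $j\le p/2$ we use Cauchy-Schwarz and the bound $\|V\|_p\le k$, which follows from Eq.~(\ref{eq:setmoment}). As $k\le p/8$,
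\begin{align*}
\E\big[|\Xi|\,1_{\mathcal E^c}\big]&\le\Pr(\mathcal E^c)^{1/2}\sum_{j\le p/2}\frac{k^j}{j!}+\sum_{j>p/2}\frac{(k/2)^j}{j!}\\
&\le\sqrt2\,e^{k-p/4}+e^{ek/2-p/2}\le3e^{-p/8}.
\end{align*}

\emph{Step 4: $\Xi$ is close to $\hat\eta f$ on $\mathcal E$.} On this event $k/4\le V\le k\le U$, and $\sum_a\varphi_aI_a=(1-F(U))\,\hat\eta f$. The weights are positive, so $|\hat\eta f|\le1$. By Lemma \ref{lem:weights},
\[
|\hat\eta f-\Xi|\le|F(U)|+\sum_aw_a\int_V^U|F_a(u)|\,du\le5e^{-3k/16}.
\]
Combining the four steps,
\[
|\E\hat\eta f|\le5e^{-3k/16}+2e^{-p/2}+3e^{-p/8}.
\]
Applying this to $(h-\eta h)/2$ for arbitrary $|h|\le1$ proves the first claim.

\emph{Step 5: second moments.} Lemma \ref{lem:moments} gives $\|\hat Z\bar\eta f\|_2\le C\sigma(f)/\sqrt S$. Since $\hat Z\ge1/(2H)$ on $\mathcal E$, the bound on $\|\bar\eta f\|_2$ follows.

For any vector $x$ and independent uniform signs $\varsigma_a$, Jensen's inequality gives $|x|^6\le\E_\varsigma(\sum_a\varsigma_ax_a)^6$. For each fixed choice of signs, apply Lemma \ref{lem:moments} with exponent $6$ to the functions $\varsigma_af(y)$ and $\varsigma_a$. Averaging over the signs yields
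\[
\big\|\,|\hat Z\varphi|\,\big\|_6\le\frac{C\sigma(f)}{\sqrt S},\qquad\big\|\,|\hat Zw|\,\big\|_6\le Z|b|+\frac C{\sqrt n}\le\frac{C'}{\sqrt n}.
\]
On $\mathcal E$, Lemma \ref{lem:weights}, Cauchy-Schwarz and $|w|\ge n^{-1/2}$ give
\[
|\hat\eta f-\bar\eta f|\le14\sum_a|\varphi_a|(w_a+|w|^2)\le28\sqrt n\,|w|^2|\varphi| .
\]
By H\"older's inequality, $\|(\hat\eta f-\bar\eta f)1_{\mathcal E}\|_2\le C\sigma(f)/\sqrt{nS}$. The complement contributes at most $2\Pr(\mathcal E^c)^{1/2}$.
\end{proof}

\subsection{Generative Filtering}\label{sec:mainproof}

For $1\le v<t$, define
\[
R_{t,t}f=K_tf,\qquad R_{v,t}f=K_vJ_{v+1}(g_{v+1}R_{v+1,t}f).
\]
Invariance and the definition of $g_{v+1}$ give $\pi_vR_{v,t}f=\pi_tf$. The next lemma is analogous to the semigroup estimates of \citet{giraud2017}, who assume that the weights are also bounded below.

\begin{lemma}\label{lem:stability}
Under the conditions of Theorem \ref{thm:main}, there is $z>0$, depending only on $\kappa_0$, such that for $1\le v\le t$,
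\[
z\le R_{v,t}1\le\frac1{1-\kappa_0},\qquad\|R_{v,t}(f-\pi_tf)\|_\infty\le\epsilon\,\kappa^{t-v}\osc f .
\]
\end{lemma}

\begin{proof}
If $\inf h\le0\le\sup h$, then $\osc(g_vh)\le W\osc h$ and $\|h\|_\infty\le\osc h$. Each function $R_{v,t}(f-\pi_tf)$ has $\pi_v$-mean zero, so it has this property. Its oscillation is at most $\epsilon\osc f$ at $v=t$, and contracts by $\kappa$ at each backward step. This proves the second claim.

Let $l_v$ and $u_v$ be the infimum and supremum of $R_{v,t}1$, and set $l_v=u_v=1$ for $v\ge t$. Then $l_v\le1\le u_v$. For $v<t$ we have $0\le g_{v+1}R_{v+1,t}1\le Wu_{v+1}$. Also, $K_vJ_{v+1}g_{v+1}$ has $\pi_v$-mean $1$ and oscillation at most $\kappa_0$. These two facts give
\[
u_v\le l_v+\kappa_0u_{v+1},\qquad l_v\ge(1-\kappa_0)\,l_{v+1},
\]
and both inequalities are trivial for $v\ge t$. The first implies $u_v\le1/(1-\kappa_0)$. Choose an integer $d\ge1$ with $\kappa_0^d/(1-\kappa_0)\le1/2$. Iterating,
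\[
1\le u_v\le\sum_{j=0}^{d-1}\kappa_0^jl_{v+j}+\tfrac12\le d(1-\kappa_0)^{-d}\,l_v+\tfrac12 .
\]
So we may take $z=(1-\kappa_0)^d/(2d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\ell=t-t_0$. Then $\ell+1\le2L$, so $n(\ell+1)\le2S$.

Suppose first that $t\ge2L$, so that $t_0\ge1$ and $\ell\ge L$. Condition on the history just before the parents at time $t_0$ are drawn. The $X_{t_0}^s$ are then independent with common law $\Psi K_{t_0}$, where $\Psi$ is the resampling distribution. The following updates form a particle system as in Appendix \ref{sec:window}. Its generations are $Y_r^s=\xi_{t_0+r+1}^s$ for $r<\ell$ and $Y_\ell^s=X_t^s$, with
\[
\mu=\Psi K_{t_0}J_{t_0+1},\quad G_r=g_{t_0+r+1},\quad M_r=K_{t_0+r}J_{t_0+r+1}\ (r<\ell),\quad M_\ell=K_t .
\]
For $r<r'$ we have $Q_{r,r'}1=g_{t_0+r+1}R_{t_0+r+1,\,t_0+r'}1$. Also $Z=\Psi R_{t_0,t}1$ and $\eta f=\Psi R_{t_0,t}f/Z$. By Lemma \ref{lem:stability}, Eq.~(\ref{eq:H}) holds with $H=\max\{W/(1-\kappa_0),1/z\}$, whatever $\Psi$ is. The same lemma gives
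\begin{equation}\label{eq:forget}
\|\eta-\pi_t\|_1\le2\epsilon\kappa^\ell/z .
\end{equation}

The weights are determined before the final move. We may therefore apply Proposition \ref{prop:window} with $M_\ell=\Id$, and then apply $K_t$ to both measures. The conditional mean of $\hat\pi_t$ is thus within $C\epsilon e^{-cn}$ of $\eta$. Adding Eq.~(\ref{eq:forget}) and averaging over the history proves Eq.~(\ref{eq:main}).

Now take $M_\ell=K_t$ and $|f|\le1$. For $r<\ell$ and $v=t_0+r+1$,
\[
Q_{r,\ell}(f-\eta f)=g_v\big\{R_{v,t}(f-\pi_tf)+(\pi_tf-\eta f)R_{v,t}1\big\}.
\]
By Lemma \ref{lem:stability} and Eq.~(\ref{eq:forget}), this is bounded by $C\kappa_0^{\ell-r-1}$. Hence $\sigma(f-\eta f)\le C$. Apply Proposition \ref{prop:window} to $(f-\eta f)/2$, use Eq.~(\ref{eq:forget}), and average the squared bounds over the history. This proves Eqs.~(\ref{eq:mse}) and (\ref{eq:diff}).

If $t<2L$ and the initial samples are independent draws from $\pi_0$, then $t_0=0$. The same argument applies with $\mu=\pi_0J_1$, $Z=1$ and $\eta=\pi_t$.
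\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Let $\mu_v=\E\bar\pi_v$ and $d_v=\frac12\|\mu_v-\pi_v\|_1$. We first show that
\begin{equation}\label{eq:recursion}
d_v\le\kappa d_{v-1}+\alpha_v .
\end{equation}
Let $q\in[0,1]$ be the density of $(\mu_{v-1}J_v)\wedge(\pi_{v-1}J_v)$ with respect to $\mu_{v-1}J_v$. Then $\mu_{v-1}J_v(1-q)\le d_{v-1}$. Write $\langle h\rangle=S^{-1}\sum_sh(\xi_v^s)$, and define the measure
\[
\nu(h)=\E\frac{\langle g_vqh\rangle}{\max\{1,\langle g_v\rangle\}} .
\]
It is dominated both by the law of a resampled point and by $\pi_v$. Treating $\langle g_v\rangle\ge1$ and $\langle g_v\rangle<1$ separately, and using $W\ge1$,
\[
1-\frac{\langle g_vq\rangle}{\max\{1,\langle g_v\rangle\}}\le W\langle1-q\rangle+\langle q(1-g_v)_+\rangle .
\]
Taking expectations gives $1-\nu(1)\le Wd_{v-1}+\alpha_v$. This bounds half the distance from the law of a resampled point to $\pi_v$. Applying $K_v$ proves Eq.~(\ref{eq:recursion}). It follows that $d_{t_0}+\sum_{v=t_0+1}^t\alpha_v\le\Delta_t$.

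Next, start a second system from the ensemble at time $t_0$, and let it choose parents uniformly. That ensemble is exchangeable. So, given all the later parent indices, each member of the second system has law
\[
\nu_v=\mu_{t_0}J_{t_0+1}K_{t_0+1}\cdots J_vK_v
\]
at time $v$, and $\frac12\|\nu_v-\pi_v\|_1\le\Delta_t$. Its weights depend only on these indices. Its weighted measure at time $t$ therefore has mean $\nu_t$.

Couple the two systems maximally at each parent draw, and use the same moves while they agree. One parent draw differs with probability at most $\langle|g_v-1|\rangle$, evaluated in the second system. This quantity has mean at most $2\alpha_v+W\Delta_t\le3W\Delta_t$. There are fewer than $2LS$ draws, so
\[
\tfrac12\|\E\hat\pi_t-\pi_t\|_1\le(1+6WSL)\Delta_t\le7WSL\,\Delta_t .
\]
Since $t-t_0<2L$, the condition $\alpha_t\to0$ implies $\Delta_t\to0$.
\end{proof}

\subsection{Lower bounds}\label{sec:lowerproofs}

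\begin{proof}[Proof of Theorem \ref{thm:equal}]
Let $x$ be the fraction of stored samples equal to $1$. Importance resampling returns $1$ with probability $\phi(x)=3x/(1+2x)$. For PPRB, the probability $p_j$ of state $1$ after $j$ iterations satisfies
\[
p_0=x\le\phi(x),\qquad p_{j+1}=x+\tfrac23(1-x)p_j.
\]
This nondecreasing map has fixed point $\phi(x)$, so $p_j\le\phi(x)$ for all $j$.

On $[0,1]$ we have $\phi''\le-4/9$, and $x$ has mean $1/2$ and variance $1/(4S)$. Hence $\E\phi(x)\le3/4-1/(18S)$. The move multiplies the deficit by $\epsilon$, and $\|\cdot\|_1$ is twice the deficit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Consider models on $\{0,1\}$ indexed by $x\in(0,1)$ and $\tau\in[1,2]$, with
\[
\pi_0(1)=x,\qquad\pi_v(1)=x':=\frac{\tau x}{1-x+\tau x},\qquad K_v=\epsilon\,\Id+(1-\epsilon)\pi_v\qquad(v\ge1),
\]
and $J_v=\Id$. Then $g_1(1)/g_1(0)=\tau$, $g_1\le2$, and $g_v=1$ for $v\ge2$. Put
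\[
\ell=\big\lceil\sqrt{S/\Lambda}\,\log S\big\rceil,\qquad t=\ell+1,\qquad D=\lceil10S\log S/\ell\rceil .
\]

Draw a sample at time $t$ according to $\omega$, and let $y$ be the probability that its time-$0$ ancestor is in state $1$. Each move refreshes a sample with probability $1-\epsilon$, independently of the genealogy and of the initial states. Therefore
\begin{equation}\label{eq:reduce}
\|\E\hat\pi_t-\pi_t\|_1=2\epsilon^t|y-x'| .
\end{equation}
Let $\Phi(\tau)$ be the same probability, conditional on exactly one initial sample being in state $1$. It does not depend on $x$. Conditioning on the number of initial ones gives $|y-Sx\Phi(\tau)|\le2S^2x^2$. Also $|x'-\tau x|\le2x^2$. Hence
\begin{equation}\label{eq:firstorder}
|y-x'|\ge x\,|S\Phi(\tau)-\tau|-4S^2x^2 .
\end{equation}

Let $\mathcal B=\{B_1^s:1\le s\le S\}$ be the set of time-$1$ ancestors. It is determined by the uniform parent draws at times $2,\dots,t$. If $|\mathcal B|>D$, then some $D+1$ ancestral lines remain distinct through these $\ell$ generations. Thus
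\[
\Pr(|\mathcal B|>D)\le S^{D+1}\exp\Big(-\frac{\ell D(D+1)}{2S}\Big)\le S^{-4D-4}.
\]

Given those draws, the ancestral lines are determined by $(A_1^i)_{i\in\mathcal B}$. Given also the index of the single initial one, each value of this vector has probability $\tau^j/(S-1+\tau)^{|\mathcal B|}$ for some $j\le|\mathcal B|$. Summing over the event $|\mathcal B|\le D$, we obtain a polynomial $P$ of degree at most $D$ such that
\[
\Big|\Phi(\tau)-\frac{P(\tau)}{(S-1+\tau)^D}\Big|\le S^{-4D-4}\qquad(1\le\tau\le2).
\]

The polynomial $\tau(S-1+\tau)^D-SP(\tau)$ is monic of degree $D+1$. By Chebyshev's extremal theorem, a monic polynomial of degree $d$ has supremum norm at least $2\cdot4^{-d}$ on an interval of length one. Since $4(S+1)\le S^4$, some $\tau\in[1,2]$ satisfies
\[
|S\Phi(\tau)-\tau|\ge\tfrac12S^{-4D}-S^{-4D-3}\ge\tfrac14S^{-4D}.
\]

Take this $\tau$ and $x=S^{-4D-2}/32$. Eqs.~(\ref{eq:reduce}) and (\ref{eq:firstorder}) give
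\[
\|\E\hat\pi_t-\pi_t\|_1\ge\epsilon^{\ell+1}S^{-8D-2}/128\ge\epsilon^{\ell+1}S^{-8D-9}.
\]
Finally, $\log(1/\epsilon)\le2\Lambda$, $D\le10\sqrt{S\Lambda}+1$ and $1\le\Lambda\le\sqrt{S\Lambda}$. The negative logarithm of the last bound is therefore at most
\[
2\sqrt{S\Lambda}\log S+4\Lambda+\big(80\sqrt{S\Lambda}+17\big)\log S\le105\sqrt{S\Lambda}\,\log S .\qedhere
\]
\end{proof}

\end{document}
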